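\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{model}{Model}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}_0}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cum}{\mathrm{cum}}

\begin{document}
\title{Detection limits for saturating causal effects\\ in a confounded heavy-tailed autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

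\begin{abstract}
An extreme shock may produce a response that lasts a long time without ever being large. The theory of the compound causal tail coefficient excludes such responses, because it requires the causal effect to diverge. We determine the cost of removing this requirement. The cause is an AR(1) series of known law with non-negative, regularly varying innovations. Its own noise supplies a share $\rho$ of the large shocks, and a hidden i.i.d.\ confounder supplies the rest. Under the null hypothesis, the response may depend arbitrarily on the confounder. Under the alternative, the cause has an additive monotone effect that saturates exponentially fast at height $\delta$, and any direct effect of the confounder is bounded, monotone and of finite memory. We construct two tests based on compound extremes, and prove matching lower bounds in an explicit compound Poisson example. In that example there is a phase transition at $\rho=1/2$. For $\rho\le1/2$, the smallest effect detectable from $n$ observations is of order $1/\log n$. For $\rho>1/2$, it is $\exp\{-(\sigma_*+o(1))\sqrt{\log n}\}$, with an explicit constant $\sigma_*$. In the same example, no convex impact function identifies a small effect at any extremal delay. When $\rho\le1/2$, every impact function needs a delay of order $1/\delta$, although the causal lag is one.
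\end{abstract}

\section{Introduction}
Many responses to an extreme event are limited by a physical capacity. Soil saturates, a reservoir fills, and a hospital runs out of beds. A larger shock then makes the response last longer without making it higher. The result is a compound extreme none of whose components is marginally extreme.

Causal tail coefficients infer causation from what follows an extreme of the candidate cause \citep{GMPE2021,BPP2024}. They tolerate hidden confounders whose tails are as heavy as that of the cause. \citet{YSV2025} introduced a compound version that aggregates several future responses through an impact function, and suggested that the triggering event could be made compound as well.

Their identification theorem, however, assumes that the effect tends to infinity with the cause. Each causal component of the response is then extreme on its own, and a single lag already identifies the causal direction. This leaves open whether compounding can establish causation when no component is extreme, and how much data that would take.

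We answer both questions for an autoregressive cause of known law, with coefficient $\varphi$ and tail index $\theta$. Let $\rho$ be the share of its large shocks that come from its own noise, and let $\delta$ be the height at which the effect saturates. In an explicit example (Model~\ref{model}), the sample size $n$ that is necessary and sufficient to rule out hidden confounding satisfies, as $\delta\to0$,
\begin{equation}\label{eq:intro}
\log n\asymp\frac1\delta\quad\text{if }\rho\le\tfrac12,
\qquad\qquad
\log n\sim\frac{\theta\log(1/\varphi)}{2}\left\{\frac{\log(1/\delta)}{\log\frac{\rho}{1-\rho}}\right\}^2\quad\text{if }\rho>\tfrac12 .
\end{equation}
The lower bounds apply to every test that is valid under arbitrary dependence of the response on the confounder. The upper bounds hold in a nonparametric class containing the example. The first rate is attained by compounding the response, and the second by compounding the cause.

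Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:existing} reviews related work. Section~\ref{sec:main} presents the model and the impossibility results. Section~\ref{sec:tests} constructs the tests, and Section~\ref{sec:disc} discusses limitations. All proofs are in the supplementary material.

\section{Preliminaries}\label{sec:prelim}
Time series are indexed by $\Z$, and $F_X$ is the marginal distribution function of a stationary series $X$. We write $\TV_n(P,P')$ for the total variation distance between the laws of the observations $(X_t,Y_t)_{1\le t\le n}$ under $P$ and $P'$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the fixed model parameters, but not on $n$, $p$ or $\delta$.

A variable $A\ge0$ is regularly varying with index $\theta>0$ if $x^\theta\PP(A>x)$ is slowly varying. We use three standard facts about such variables \citep{Resnick1987,EKM1997}. If $A$ and $A'$ are independent with the same index, then $\PP(A+A'>x)\sim\PP(A>x)+\PP(A'>x)$. If $A_0,A_1,\dots$ are i.i.d.\ copies of $A$ and $0<\varphi<1$, then $\PP(\sum_j\varphi^jA_j>x)\sim\PP(A>x)/(1-\varphi^\theta)$. A compound Poisson variable with rate $a$ and jumps distributed as $A$ has tail asymptotic to $a\PP(A>x)$.

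We also use two inequalities for functions of independent variables. By the Harris inequality, two bounded functions that are both non-decreasing, or both non-increasing, in every variable have non-negative covariance \citep{EPW1967}. By the Efron--Stein inequality, $\Var(T)\le\frac12\sum_s\E(T-T^{(s)})^2$, where $T^{(s)}$ is obtained by resampling the $s$-th argument of $T$ \citep{Steele1986}.

\section{Existing work on causal tail coefficients and confounding}\label{sec:existing}
For an impact function $h:[0,1]^p\to[0,1]$, the compound causal tail coefficient (CTC) with extremal delay $p$ is
\[
\Gamma_{X\to h(Y)}(p)=\lim_{u\to1^-}\E\left[h\big(F_Y(Y_1),\dots,F_Y(Y_p)\big)\mid F_X(X_0)>u\right].
\]
\citet{BPP2024} take $h$ to be the maximum. \citet{YSV2025} use Firth's family
\begin{equation}\label{eq:firth}
h(v)=\frac{1-\prod_{i=1}^p\{1-(1-e^{-\alpha})v_i\}^{w_i}}{1-e^{-\alpha}},\qquad \alpha>0,\quad w_i\ge0,\quad \sum_iw_i=1 .
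\end{equation}
All of these functions are convex and non-decreasing, and equal one at $(1,\dots,1)$.

Theorem~1 of \citet{YSV2025} states that, with correctly specified weights, the coefficient equals one exactly when $X$ causes $Y$. It covers linear models and additive models whose causal links diverge. Their Theorem~3 treats a hidden confounder with the same tail index in the linear case. Divergence of the effect is also assumed by \citet[Assumption~A1]{BP2024}, who note that it excludes bounded effects. Later work covers unequal tail indices \citep{LS2026} and limit theory for the estimated coefficient \citep{BK2026}. \citet{BT2026} remove confounding with the help of extreme proxies, and their main identification theorem assumes a linear effect. We know of no earlier detection boundary for bounded effects in this setting.

Our arguments borrow three ideas. The inequality behind the first test is of the type introduced by \citet{Cornfield1959}; see also \citet{DV2014}. It expresses the mixture structure that keeps the CTC below one in \citet{GMPE2021}. The lower bounds invert a random thinning with the alternating weights of \citet{GT1956}. These weights are bounded exactly when at most half of the points are removed, a threshold also found in lossy population recovery \citep{PSW2017}. There boundedness helps the statistician, whereas here it helps the confounder. Finally, we show that our densities are positive by inductions familiar from polymer models and the Lov\'asz local lemma \citep{GK1971,SS2005}.

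\section{Limits of causal detection for saturating effects}\label{sec:main}

\subsection{Models and hypotheses}
\begin{assumption}\label{ass:x}
The cause is the stationary solution of
\[
X_t=\varphi X_{t-1}+\xi_t,\qquad \xi_t=\varepsilon_t+Z_t,\qquad 0<\varphi<1 .
\]
The own noise $\varepsilon$ and the hidden confounder $Z$ are independent i.i.d.\ sequences. Both are non-negative and regularly varying with index $\theta$. With $\pi(x)=\PP(\xi_0>x)$, we have $\PP(\varepsilon_0>x)/\pi(x)\to\rho\in(0,1)$.
\end{assumption}

Shifting the index of $Z$ turns its effect on $X$ into a lagged one. We keep $\varphi$ and the laws of $\varepsilon$ and $Z$ fixed, and set
\[
\kappa=\theta\log(1/\varphi),\qquad \eta=\frac{\rho}{1-\rho},\qquad \sigma_*=\sqrt{2/\kappa}\,\log\eta .
\]

\begin{definition}
The null hypothesis $\HH$ consists of all laws of $(\varepsilon,Z,Y)$ under which $\varepsilon$ is independent of $(Z,Y)$. Such a law is called \emph{regular} if $(Z,Y)$ is stationary and finitely dependent, and the conditional law of $(Y_s)_{s\le t}$ given $Z$ depends only on $(Z_s)_{s<t}$, for every $t$.
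\end{definition}

Under $\HH$, the series $X$ does not Granger cause $Y$ given $Z$. Our tests are valid over all of $\HH$, while Theorem~\ref{thm:lower} uses only regular laws.

\begin{assumption}\label{ass:y}
Under the alternative $P_\delta$, where $0<\delta\le1$,
\[
Y_t=\delta g(X_{t-1})+b(Z_{t-1},\dots,Z_{t-q})+W_t .
\]
The link $g:[0,\infty)\to[0,1]$ is Lipschitz and non-decreasing, with $1-g(x)\le Ce^{-cx}$ and $\bar g:=\E[1-g(X_0)]>0$. The function $b$ is bounded and non-decreasing in each argument. The noise $W$ is i.i.d., independent of $(\varepsilon,Z)$, and has a continuous positive density $f$.
\end{assumption}

The following example satisfies both assumptions.

\begin{model}\label{model}
The variables $\varepsilon_t$ and $Z_t$ are compound Poisson with rates $a\rho$ and $a(1-\rho)$, where $a>0$, and with Pareto jump density $\nu(x)=\theta(1+x)^{-\theta-1}$ on $(0,\infty)$. The response is
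\[
Y_t=\delta\big(1-e^{-X_{t-1}}\big)+W_t,
\]
where $W_t$ has Student's $t$ distribution with $d>0$ degrees of freedom.
\end{model}

\subsection{Limits of the compound CTC}
We first show that no choice of weights, shape parameter or delay in \eqref{eq:firth} identifies a small saturating effect.

\begin{proposition}\label{prop:convex}
In Model~\ref{model}, there is $\delta_0>0$ with the following property. Let $\delta<\delta_0$ and $p\ge1$, and let $h$ be a continuous, convex, non-decreasing impact function with $h(1,\dots,1)=1$. Then some stationary law in $\HH$ has the same value of $\Gamma_{X\to h(Y)}(p)$ as $P_\delta$.
\end{proposition}

The next result determines the delay that is needed when the impact function is unrestricted.

\begin{theorem}\label{thm:delay}
Say that a law \emph{imitates $P_\delta$ at delay $p$} if it gives $((X_t)_{t\in\Z},Y_1,\dots,Y_p)$ the same distribution as $P_\delta$ does.
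\begin{enumerate}
\item[(i)] In Model~\ref{model} with $\rho\le1/2$, there is $c>0$ such that a stationary law in $\HH$ imitates $P_\delta$ at delay $p$ whenever $p\le c/\delta$.
\item[(ii)] Under Assumptions~\ref{ass:x} and~\ref{ass:y}, there is $C$ such that no law in $\HH$ imitates $P_\delta$ at any delay $p\ge C/\delta$.
\end{enumerate}
\end{theorem}

In case (i), the causal and the confounded model have identical compound CTCs in both directions, for every impact function and at every threshold.

\subsection{Lower bounds for all tests}
\begin{theorem}\label{thm:lower}
In Model~\ref{model}, there are regular laws $P^{(n)}\in\HH$ with $\TV_n(P^{(n)},P_{\delta_n})\to0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\rho\le1/2$ and $\delta_n\le c/\log n$, for a sufficiently small constant $c$;
\item[(ii)] $\rho>1/2$ and $\delta_n\le\exp(-\sigma\sqrt{\log n})$, for some $\sigma>\sigma_*$.
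\end{enumerate}
\end{theorem}

The value $1/2$ has a simple informal explanation. Suppose that $m$ large shocks overlap. A saturating effect is then about $\delta\1\{m\ge1\}$. The confounder knows only about the $N\sim\mathrm{Bin}(m,1-\rho)$ shocks that it produced. To give the right average response for every $m$, it must respond with $\delta\{1-(-\eta)^N\}$, because $\E(-\eta)^N=0$ for $m\ge1$. This response is bounded exactly when $\rho\le1/2$. In that case the imitation is exposed only by episodes of length about $1/\delta$, and the longest episode in the sample has length of order $\log n$. For $\rho>1/2$, it is exposed once $\delta\eta^m$ is large, and the sample contains overlaps of about $\sqrt{2\log n/\kappa}$ shocks.

\begin{remark}\label{rem:iid}
Persistence of the cause cannot be dropped. If $\varphi=0$ in Model~\ref{model}, then for every $\rho\in(0,1)$ and all small $\delta$, a regular null law gives the entire process $(X,Y)$ the same distribution as $P_\delta$.
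\end{remark}

\section{Hypothesis testing}\label{sec:tests}
Both tests use the innovations $\xi_t=X_t-\varphi X_{t-1}$, their tail function $\pi$, and an arbitrary fixed level $y_0\in\R$. We call a sequence of tests \emph{consistent at $\delta_n$} if its rejection probability tends to zero uniformly over $\HH$ and tends to one under $P_{\delta_n}$.

\subsection{Compounding the response}
Let $H_t=\1\{\max(Y_{t+1},\dots,Y_{t+p})\le y_0\}$ indicate a calm window. Then $1-H_t$ is a non-convex impact function of the response. Since $\xi_0\ge\varepsilon_0$, every law in $\HH$ satisfies
\begin{equation}\label{eq:cornfield}
\E[H_0\1\{\xi_0>x\}]\ge\PP(\varepsilon_0>x)\,\E H_0 .
\end{equation}
A confounder can therefore reduce the chance of a calm window after a large shock only to about $\rho$ times its usual value. A causal effect reduces it by a factor that is exponential in $\delta p$. For a constant $\gamma>0$, set $p=\lfloor\gamma\log n\rfloor$, $x=\varphi^{-2p}$ and
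\[
T_n=\sum_{t=2}^{n-p}H_t\left\{\1\{\xi_t>x\}-\tfrac12\rho\pi(x)\right\}.
\]

\begin{theorem}\label{thm:test1}
Suppose that Assumptions~\ref{ass:x} and~\ref{ass:y} hold. For every sufficiently small $\gamma>0$ there is $C$ such that the test rejecting when $T_n<-n^{2/3}$ is consistent at any $\delta_n\ge C/\log n$.
\end{theorem}

\subsection{Compounding the cause}
Let $\rho>1/2$, and choose $r\in(1/2,\rho)$ and $\gamma\in(0,\sqrt{2/\kappa})$. Set
\[
m=\lfloor\gamma\sqrt{\log n}\rfloor,\qquad x_j=m^2\varphi^{-j},\qquad \pi_*=\prod_{j=1}^m\pi(x_j),\qquad \mu=(1-r)^m\pi_* .
\]
A single shock above $x_j$ is enough to nearly saturate the effect $j$ steps later. With $t_i=im+2$ and $n'=\lfloor(n-2)/m\rfloor$, define
\[
S_n=\sum_{i=1}^{n'}\1\{Y_{t_i}\le y_0\}\Lambda_i,\qquad \Lambda_i=\prod_{j=1}^m\big\{\1\{\xi_{t_i-j}>x_j\}-r\pi(x_j)\big\}.
\]
This statistic measures the interaction of $m$ consecutive shocks.

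\begin{theorem}\label{thm:test2}
Suppose that Assumptions~\ref{ass:x} and~\ref{ass:y} hold with $\rho>1/2$, and let $\sigma<\sigma_*$. Choose $r$ and $\gamma$ as above with $\gamma\log\{r/(1-r)\}>\sigma$. Then the test rejecting when $|S_n|>mn'\mu$ is consistent at any $\delta_n\ge\exp(-\sigma\sqrt{\log n})$.
\end{theorem}

\subsection{The detection boundary}
Let $\mathcal R_n(\delta)$ be the infimum, over all tests, of the worst Type I error on $\HH$ plus the Type II error under $P_\delta$. We have $\mathcal R_n(\delta)\ge1-\TV_n(P,P_\delta)$ for each $P\in\HH$. Theorems~\ref{thm:lower}--\ref{thm:test2} thus give the precise form of \eqref{eq:intro}.

\begin{corollary}
Consider Model~\ref{model}.
\begin{enumerate}
\item[(i)] If $\rho\le1/2$, there are $0<c<C$ such that $\mathcal R_n(\delta_n)\to1$ for $\delta_n\le c/\log n$, and $\mathcal R_n(\delta_n)\to0$ for $\delta_n\ge C/\log n$.
\item[(ii)] If $\rho>1/2$, then $\mathcal R_n(e^{-\sigma\sqrt{\log n}})$ tends to one for $\sigma>\sigma_*$ and to zero for $0<\sigma<\sigma_*$.
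\end{enumerate}
\end{corollary}

\section{Discussion and conclusion}\label{sec:disc}
For the autoregressive causes studied here, compound extremes identify effects that are never marginally extreme, even against a confounder with the same tail index. In Model~\ref{model}, no test does so with a sample size polynomial in $1/\delta$. If the own noise and the confounder are identically distributed, then $\rho=1/2$ and the sample size is exponential. The compound trigger suggested by \citet{YSV2025} improves on the exponential rate exactly when the cause generates most of its own extremes.

Three limitations remain. First, the tests use $\varphi$, $\pi$ and $\rho$. We have not studied estimation of the first two, and the third is best viewed as a sensitivity parameter. Second, the confounded laws in Theorems~\ref{thm:delay} and~\ref{thm:lower} need not have additive noise, so better rates may be possible against a smaller null hypothesis. Third, for $\rho\le1/2$ we determine the order of the boundary but not its constant.

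\clearpage
\setcounter{section}{0}
\renewcommand\thesection{S\arabic{section}}
\begin{center}\Large\bfseries Supplementary material\end{center}

\section{Theoretical results}
Throughout, $\vartheta=\min(\theta,1)/2$. Then $\E\xi_0^\vartheta<\infty$, and $\E X_0^\vartheta<\infty$ by subadditivity of $x^\vartheta$. Sections~\ref{s:thin}--\ref{s:lower} concern Model~\ref{model}.

\subsection{Inverting the thinning}\label{s:thin}
At each time, draw a Poisson$(a)$ number of jumps with density $\nu$. Assign each jump independently to $\varepsilon$ with probability $\rho$, and to $Z$ otherwise. This realizes Model~\ref{model}. Let $J$ be the collection of jumps assigned to $Z_0$. For $\lambda\ge0$, define
\[
\chi_\lambda(x)=(1+\eta)e^{-\lambda x}-\eta,\qquad M(\lambda,z)=\E\Big[\prod_{x\in J}\chi_\lambda(x)\Bigm|Z_0=z\Big].
\]
We use the version with $M(\lambda,0)=1$ and, for $z>0$ and $a'=a(1-\rho)$,
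\begin{equation}\label{eq:M}
M(\lambda,z)=\frac{\sum_{k\ge1}a'^k(\chi_\lambda\nu)^{*k}(z)/k!}{\sum_{k\ge1}a'^k\nu^{*k}(z)/k!}.
\end{equation}
Note that $M(0,z)=1$.

\begin{lemma}\label{lem:M}
\begin{enumerate}
\item[(a)] $\E[M(\lambda,Z_0)\mid\xi_0]=e^{-\lambda\xi_0}$.
\item[(b)] If $\rho\le1/2$, then $|M(\lambda,z)|\le1$ and $|1-M(\lambda,z)|\le2\lambda z$.
\item[(c)] If $\rho>1/2$, then $M$ is bounded. Moreover, for every $\eta'>\eta$ there is $K$ such that
\[
|M(\lambda,z)|\le\bar M(\lambda,z):=e^{K\lambda}(\eta')^{\min(1,K\lambda z)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\varepsilon_0$ is independent of $J$, the left side equals $\E[\prod_{x\in J}\chi_\lambda(x)\mid\xi_0]$. Condition on all the jumps and average over their assignments. Each jump $x$ contributes the factor $\rho+(1-\rho)\chi_\lambda(x)=e^{-\lambda x}$.

(b) Here $\eta\le1$, so $|\chi_\lambda|\le1$ and $|1-\chi_\lambda(x)|\le2\lambda x$. The second claim follows by telescoping the product.

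(c) Let $\nu_y=\nu\1_{[y,\infty)}$ and $D=2^{\theta+2}$. Splitting the convolution at $z/2$ gives
\[
\nu_y*\nu_y(z)\le2\nu(z/2)(1+y)^{-\theta}\le D(1+y)^{-\theta}\nu(z).
\]
Hence $\nu^{*k}\le D^{k-1}\nu$ and $\nu_y*\nu_y*\nu^{*(k-2)}\le D^{k-1}(1+y)^{-\theta}\nu$. The denominator in \eqref{eq:M} is at least $a'\nu(z)$. Summing over $k$, and over the $\binom k2$ pairs of jumps, we obtain a constant $B\ge1$ such that, for all $z$ and $y$,
\[
\E\big[\eta^{|J|}\mid Z_0=z\big]\le B,\qquad
\E\big[\eta^{|J|}\1\{\text{two jumps in $J$ are at least }y\}\mid Z_0=z\big]\le B(1+y)^{-\theta}.
\]
We have $|\chi_\lambda|\le\eta$ everywhere, so $|M|\le B$. We also have $|\chi_\lambda(x)|\le1$ if $\lambda x<u_0:=\log\{(\eta+1)/(\eta-1)\}$. Thus $|M(\lambda,z)|\le1$ if $\lambda z<u_0$, and $|M(\lambda,z)|\le\eta+B(1+u_0/\lambda)^{-\theta}$ for all $\lambda>0$ and all $z$. The last bound is at most $\eta'$ when $\lambda\le\lambda_0$, for some $\lambda_0>0$. Now take $K=\max(1/u_0,\lambda_0^{-1}\log B)$.
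\end{proof}

Set $\bar M\equiv1$ if $\rho\le1/2$. In both cases, $\bar M\ge1$, $\bar M(0,z)=1$ and $\bar M(\lambda+\lambda',z)\le\bar M(\lambda,z)\bar M(\lambda',z)$.

Consider formal series $\Phi=\sum_\lambda c_\lambda\exp(-\sum_s\lambda_s\xi_s)$ with $\sum_\lambda|c_\lambda|<\infty$. The vectors $\lambda$ are non-negative and supported in a common finite set of times, which we call the \emph{sites} of $\Phi$. For $z\in[0,\infty)^\Z$, put
\[
\LL_z\Phi=\sum_\lambda c_\lambda\prod_sM(\lambda_s,z_s),\qquad \|\Phi\|_z=\sum_\lambda|c_\lambda|\prod_s\bar M(\lambda_s,z_s)\in[0,\infty].
\]
The first sum converges absolutely because $M$ is bounded. We have $|\LL_z\Phi|\le\|\Phi\|_z$ and $\|\Phi\Psi\|_z\le\|\Phi\|_z\|\Psi\|_z$. If $\Phi$ and $\Psi$ have no common site, then $\LL_z(\Phi\Psi)=\LL_z\Phi\,\LL_z\Psi$. Lemma~\ref{lem:M}(a) and independence over time give
\begin{equation}\label{eq:unbiased}
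\E[\LL_Z\Phi\mid\xi]=\Phi(\xi).
\end{equation}

\subsection{Construction of the confounded process}\label{s:constr}
For the Student density and real $y$,
\[
\frac{f(y+u)}{f(y)}=\Big(1+\frac{u}{y+i\sqrt d}\Big)^{-(d+1)/2}\Big(1+\frac{u}{y-i\sqrt d}\Big)^{-(d+1)/2}.
\]
This is analytic in $u$ and bounded by $2^{d+1}$ on $|u|\le\sqrt d/2$. By Cauchy's estimate, there is $C_0$ such that, for $|u|<1/C_0$,
\begin{equation}\label{eq:ak}
f(y+u)=f(y)\Big\{1+\sum_{k\ge1}a_k(y)u^k\Big\},\qquad |a_k(y)|\le C_0^k,\qquad \int a_k(y)f(y)\,dy=0 .
\end{equation}
The last identity holds because $f(\cdot+u)$ integrates to one for every real $u$.

Let $C_0\delta\le1/2$ and fix an integer $L\ge1$. Define
\[
U_t=\exp\Big(-\sum_{j=1}^L\varphi^{j-1}\xi_{t-j}\Big),\qquad D_t=\sum_{k\ge1}a_k(y_t-\delta)\,\delta^kU_t^k .
\]
The series $D_t$ has sites $t-L,\dots,t-1$. Let $P_\delta^L$ be the causal model with truncated memory, $Y_t=\delta(1-U_t)+W_t$. Under $P_\delta^L$, the conditional density of $(Y_1,\dots,Y_n)$ given $\xi$ is
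\begin{equation}\label{eq:trunc}
\prod_{t=1}^nf(y_t-\delta)(1+D_t).
\end{equation}
We will apply $\LL_Z$ to this density. The difficulty is that $\LL_z$ does not preserve positivity.

Call the time $t$ \emph{good} for $z$ if $C_0\delta\|U_t\|_z\le1/(20L)$, and \emph{bad} otherwise. This depends only on $z_{t-L},\dots,z_{t-1}$. At a good time, $\|D_t\|_z\le\beta:=1/(19L)$ for every $y_t$.

\begin{lemma}\label{lem:pos}
Fix $z$, $y$ and a finite set $S$ of good times. Let $\Pi_S=\prod_{t\in S}(1+D_t)$ and $R(S)=\LL_z\Pi_S$. Then $R(S)>0$. Moreover, if $\Phi$ shares a site with exactly $N$ of the series $D_t$, $t\in S$, then
\[
|\LL_z(\Phi\Pi_S)|\le\|\Phi\|_z\,e^{N/(2L)}R(S).
\]
\end{lemma}

\begin{proof}
We prove both claims by induction on $|S|$. They hold for $S=\emptyset$. Let $t\in S$ and $S'=S\setminus\{t\}$. The series $D_t$ shares a site with at most $2L$ of the others, so
\[
|R(S)-R(S')|=|\LL_z(D_t\Pi_{S'})|\le e\beta R(S').
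\]
Hence $R(S)\ge(1-e\beta)R(S')>0$.

If $N=0$, the second claim follows from factorization. Otherwise, choose $t$ so that $D_t$ shares a site with $\Phi$. The induction hypothesis, applied to $\Phi$ and to $\Phi D_t$, gives
\[
|\LL_z(\Phi\Pi_S)|\le\|\Phi\|_ze^{(N-1)/(2L)}(1+e\beta)R(S')\le\|\Phi\|_ze^{(N-1)/(2L)}\frac{1+e\beta}{1-e\beta}R(S).
\]
Finally, $(1+e\beta)/(1-e\beta)\le\exp(3e\beta)\le\exp\{1/(2L)\}$.
\end{proof}

For finite $S\subset\Z$, define
\[
Q_S(y\mid z)=R\big(\{t\in S:t\text{ is good}\}\big)\prod_{t\in S}f(y_t-\delta).
\]
These functions are positive by Lemma~\ref{lem:pos}. By \eqref{eq:ak}, integrating $Q_S$ over $y_t$ gives $Q_{S\setminus\{t\}}$. They are therefore consistent probability densities, and Kolmogorov's theorem yields a conditional law of $Y$ given $Z=z$. Draw $Z$, draw $Y$ from this law, and draw $\varepsilon$ independently of both. Call the resulting law $\tilde P^L_\delta\in\HH$.

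The construction commutes with time shifts. The density $Q_S$ involves only the coordinates $z_{t-j}$ with $t\in S$ and $1\le j\le L$. It factorizes over sets of times at distance at least $L$ from each other. Hence $\tilde P^L_\delta$ is regular. Under this law, the conditional density of $(Y_1,\dots,Y_n)$ given $\xi$ is $\E[Q_{\{1,\dots,n\}}(y\mid Z)\mid\xi]$.

\subsection{Lower bounds}\label{s:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\delta=\delta_n$, and take $L=\lceil2\log n/\{\vartheta\log(1/\varphi)\}\rceil$ and $P^{(n)}=\tilde P_\delta^L$. Shifting the Student density by $u$ changes it by at most $f(0)|u|$ in total variation. Therefore
\[
\TV_n(P_\delta,P_\delta^L)\le Cn\,\E\min(1,\varphi^LX_0)\le Cn\varphi^{\vartheta L}\le C/n .
\]
It remains to compare $P_\delta^L$ with $\tilde P_\delta^L$.

\medskip\noindent\textit{Case (i).} Here $\|U_t\|_z=1$, so every time is good if $c$ is small enough. By \eqref{eq:unbiased}, the conditional density under $\tilde P_\delta^L$ is exactly \eqref{eq:trunc}. Hence $\TV_n(P_\delta^L,\tilde P_\delta^L)=0$.

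\medskip\noindent\textit{Case (ii).} The inequality $\sigma>\sigma_*$ says that $\kappa\sigma^2>2\log^2\eta$. Choose $\kappa'\in(0,\kappa)$, $\eta'>\eta$ and $w>1$ such that
\begin{equation}\label{eq:choice}
\zeta:=\frac{\kappa'\sigma^2}{2\log^2\eta'}\quad\text{satisfies}\quad \zeta(1-1/w)>1 .
\end{equation}
Use this $\eta'$ in the definition of $\bar M$.

\medskip\noindent\textit{Step 1: bad times are rare.} Let $N_t$ be the number of $j\ge1$ with $K\varphi^{j-1}Z_{t-j}>j^{-2}$. Since $\sum_j\varphi^{j-1}$ and $\sum_jj^{-2}$ are finite, $\|U_t\|_Z\le C(\eta')^{N_t}$. By Markov's inequality with a moment of order just below $\theta$, the $j$-th event has probability at most $Ce^{-\kappa'j}$. These events are independent. Since $j_1<\dots<j_m$ implies $j_i\ge i$,
\[
\PP(N_t\ge m)\le\prod_{i=1}^m\sum_{j\ge i}Ce^{-\kappa'j}\le C^me^{-\kappa'm^2/2}.
\]
If $t$ is bad, then $(\eta')^{N_t}\ge c/(\delta L)$, so $N_t\ge(\sigma-o(1))\sqrt{\log n}/\log\eta'$. Consequently,
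\begin{equation}\label{eq:bad}
\PP(t\text{ is bad})\le n^{-\zeta+o(1)}.
\end{equation}

\noindent\textit{Step 2: decomposition at the first bad time.} Define the signed density
\[
Q^*(y\mid z)=\LL_z\Big(\prod_{t=1}^n(1+D_t)\Big)\prod_{t=1}^nf(y_t-\delta).
\]
By \eqref{eq:unbiased}, $\E[Q^*(y\mid Z)\mid\xi]$ equals \eqref{eq:trunc}. Let $\tau$ be the first bad time $t\ge1$. On $\{\tau>n\}$ we have $Q^*=Q_{\{1,\dots,n\}}$. The event $\{\tau=t\}$ depends only on $Z_{<t}=(Z_s)_{s<t}$. Jensen's inequality thus gives
\begin{equation}\label{eq:hybrid}
2\TV_n(P_\delta^L,\tilde P_\delta^L)\le\PP(\tau\le n)+\sum_{t=1}^n\E\Big[\1\{\tau=t\}\int\big|\E[Q^*(y\mid Z)\mid\xi,Z_{<t}]\big|\,dy\Big].
\end{equation}

Fix $t$ and work on $\{\tau=t\}$. The inner conditional expectation replaces $M(\lambda_s,Z_s)$ by $e^{-\lambda_s\xi_s}$ for all $s\ge t$. In other words, it substitutes the actual values of $\xi_s$, $s\ge t$, into the series before $\LL_Z$ is applied. The factors $1+D_u$ fall into three groups.
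\begin{itemize}
\item For $u\ge t+L$, the factor becomes a number, and $f(y_u-\delta)(1+D_u)$ is a probability density in $y_u$.
\item For $u<t$, the factor is unchanged and $u$ is good.
\item The remaining factors multiply to a series $\Phi$ with sites in $\{t-L,\dots,t-1\}$. It shares a site with at most $L$ factors of the second group.
\end{itemize}
Substitution does not increase the norm. Hence, for every $y$,
\[
\|\Phi\|_Z\le V_t:=\Big\|\prod_{u=t}^{t+L-1}\sum_{k\ge0}(C_0\delta U_u)^k\Big\|_Z .
\]
Lemma~\ref{lem:pos} with $S=\{1,\dots,t-1\}$ gives $|\LL_Z(\Phi\Pi_S)|\le\sqrt e\,V_tR(S)$. Since $Q_S$ is a probability density, the integral in \eqref{eq:hybrid} is at most $\sqrt e\,V_t$.

\medskip\noindent\textit{Step 3: moments of $V_t$.} Convexity gives $(\eta')^{wv}\le1+(\eta')^wv$ for $v\in[0,1]$. Therefore
\[
\E\bar M(\lambda,Z_0)^w\le e^{wK\lambda}\big\{1+(\eta')^w\E\min(1,K\lambda Z_0)\big\}\le\exp\{C(\lambda+\lambda^\vartheta)\}.
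\]
A monomial $\prod_uU_u^{k_u}$ of total degree $k$ has an exponent vector $\lambda$ with $\sum_s(\lambda_s+\lambda_s^\vartheta)\le Ck$, by subadditivity. Since the $Z_s$ are independent, the $L^w$ norm of $\|\prod_uU_u^{k_u}\|_Z$ is at most $C^k$. Minkowski's inequality and $\delta L\to0$ then give, for large $n$,
\[
(\E V_t^w)^{1/w}\le(1-C\delta)^{-L}\le2 .
\]
By H\"older's inequality, the right side of \eqref{eq:hybrid} is at most $Cn\,\PP(1\text{ is bad})^{1-1/w}$. This tends to zero by \eqref{eq:choice} and \eqref{eq:bad}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:iid}]
Given $Z$, draw the $Y_t$ independently with densities
\[
f(y-\delta)\Big\{1+\sum_{k\ge1}a_k(y-\delta)\delta^kM(k,Z_{t-1})\Big\}.
\]
These are probability densities for small $\delta$, because $M$ is bounded. By Lemma~\ref{lem:M}(a), the $Y_t$ are independent given $\xi=X$, with densities $f(y-\delta+\delta e^{-X_{t-1}})$.
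\end{proof}

\subsection{Consistency of the tests}
We now require only Assumptions~\ref{ass:x} and~\ref{ass:y}. Write $b_t=b(Z_{t-1},\dots,Z_{t-q})$. All values $y_0-v-b_t$ with $v\in[0,1]$ lie in a fixed compact interval. On this interval, $F_W$, $f$ and $f/F_W$ are bounded above and below by positive constants.

\begin{lemma}\label{lem:calm}
Let $G=\prod_{j=1}^pF_W(y_0-\delta-b_j)$. There are constants $c_1,c_2,c_3>0$ such that, under $P_\delta$ and for all $p$ and $x>0$,
\[
\E G\ge c_1^p,\qquad \E H_0\ge e^{c_2\delta p}\,\E G,\qquad \E[H_0\1\{\xi_0>x\}]\le e^{c_3p\{1-g(\varphi^px)\}}\pi(x)\,\E G .
\]
\end{lemma}

\begin{proof}
The first bound is immediate. Put $\Sigma=\sum_{j=1}^p\{1-g(X_{j-1})\}$. We have
\[
\E[H_0\mid\varepsilon,Z]=\prod_{j=1}^pF_W\big(y_0-\delta g(X_{j-1})-b_j\big),
\]
and the bounds on $f/F_W$ place this product between $Ge^{c\delta\Sigma}$ and $Ge^{C\delta\Sigma}$. Both $G$ and $\Sigma$ are non-increasing in every $\varepsilon_s$ and $Z_s$. The Harris and Jensen inequalities give $\E H_0\ge e^{c\delta p\bar g}\,\E G$. On $\{\xi_0>x\}$ we have $\Sigma\le p\{1-g(\varphi^px)\}$. The Harris inequality also gives $\E[G\1\{\xi_0>x\}]\le\pi(x)\E G$, which proves the last bound.
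\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test1}]
\textit{Under the null.} For large $n$, $\PP(\varepsilon_0>x)\ge\rho\pi(x)/2$. Given $(Z,Y)$, the summands of $T_n$ are then independent, with non-negative means and variances at most one. By Chebyshev's inequality, the rejection probability is at most $n^{-1/3}$.

\textit{Under the alternative.} Choose $\gamma$ with $\gamma\{2\kappa+\log(1/c_1)\}<1/4$. Then choose the constant in the theorem so large that $\rho e^{c_2\delta_np}\ge6$ for large $n$. We have $p\{1-g(\varphi^{-p})\}\to0$ and $\log\pi(x)\sim-2\kappa p$. Lemma~\ref{lem:calm} therefore gives, for large $n$,
\[
\E T_n\le-(n-p-1)\pi(x)c_1^p\le-n^{3/4}.
\]

To bound the variance, view $T_n$ as a function of $n+1$ independent arguments. Argument $0$ is $(\varepsilon_s,Z_s)_{s\le0}$, and argument $s$ is $(\varepsilon_s,Z_s,W_s)$ for $1\le s\le n$. Resampling argument $s$ changes $X_u$, $u\ge s$, by $\varphi^{u-s}\Delta$, where $\E|\Delta|^\vartheta\le C$. Condition on both versions of $(\varepsilon,Z)$. For $u>s+q$, the indicators $\1\{Y_u\le y_0\}$ then change independently, with probabilities at most $\min(1,C\varphi^{u-s}|\Delta|)$. These probabilities sum to at most $C\{1+\log(1+|\Delta|)\}$. At most $q+1$ other response indicators change, so the total number of changes has a bounded second moment.

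Each such change affects at most $p$ summands, and at most one of the indicators $\1\{\xi_t>x\}$ changes. The Efron--Stein inequality gives $\Var(T_n)\le Cnp^2$. Hence $\PP(T_n\ge-n^{2/3})\le Cp^2n^{-1/2}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test2}]
The variables $\Lambda_i$ depend on disjoint blocks of innovations, and
\[
\E\Lambda_i=\mu,\qquad \E|\Lambda_i|\le2^m\pi_*,\qquad \E\Lambda_i^2\le\pi_* .
\]
Regular variation gives $\log\pi(x)\sim-\theta\log x$. Since $\min_jx_j\to\infty$, it follows that $\log\pi_*\sim-\kappa m^2/2$. As $\kappa\gamma^2<2$, we obtain $n'\pi_*(1-r)^{2m}\to\infty$, that is,
\begin{equation}\label{eq:noise}
\sqrt{n'\pi_*}=o(n'\mu).
\end{equation}

\textit{Under the null.} For large $n$, $\PP(\varepsilon_0>x_j)\ge r\pi(x_j)$ for all $j$. Given $(Z,Y)$, the factors of all the $\Lambda_i$ are then independent with non-negative means. Thus $\E[\Lambda_i\mid Z,Y]\ge0$, and so $\E|\E[S_n\mid Z,Y]|\le n'\mu$. Also $\E\,\Var(S_n\mid Z,Y)\le n'\pi_*$. By \eqref{eq:noise}, $\E|S_n|\le2n'\mu$ for large $n$, uniformly over $\HH$. The rejection probability is therefore at most $2/m$.

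\textit{Under the alternative.} Write $\delta=\delta_n$ and assume $m\ge q$. Let $\mathcal G_i$ be generated by $(\varepsilon_s,Z_s)_{s<t_i}$ and $(W_s)_{s\le t_i}$. The $i$-th summand of $S_n$ is $\mathcal G_i$-measurable. With $t=t_i$, its conditional mean given $\mathcal G_{i-1}$ is
\begin{equation}\label{eq:mean}
\E[F_W(y_0-\delta-b_t)\Lambda_i]+\E[\Delta_i\Lambda_i\mid\mathcal G_{i-1}],
\end{equation}
where $\Delta_i=F_W(y_0-\delta g(X_{t-1})-b_t)-F_W(y_0-\delta-b_t)$. The bounds on $f$ give
\[
c\delta\{1-g(X_{t-1})\}\le\Delta_i\le C\delta\{1-g(X_{t-1})\}.
\]
The first term of \eqref{eq:mean} lies in $[0,\mu]$, because $\E[\Lambda_i\mid Z]\ge0$.

If none of the $m$ exceedances in block $i$ occurs, then $\Lambda_i=(-r)^m\pi_*$. Otherwise $X_{t-1}>m^2$, and $\Delta_i\le C\delta e^{-cm^2}$. Hence the second term of \eqref{eq:mean} differs from $(-r)^m\pi_*\E[\Delta_i\mid\mathcal G_{i-1}]$ by at most
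\[
C\delta e^{-cm^2}(2^m+1)\pi_*=o(\delta r^m\pi_*).
\]
Next, $X_{t-1}=\varphi^mX_{t-1-m}+X'$, where $X'\le X_{t-1}$ is independent of $\mathcal G_{i-1}$. Since $g$ is non-decreasing and Lipschitz,
\[
\E[\Delta_i\mid\mathcal G_{i-1}]\ge c\delta\big\{\bar g-\min(1,C\varphi^mX_{t-1-m})\big\}.
\]
The average of the last minimum over $i$ tends to zero in mean.

The difference between $S_n$ and the sum of the conditional means \eqref{eq:mean} is a sum of martingale differences, with second moment at most $n'\pi_*$. Using \eqref{eq:noise}, we conclude that
\[
\frac{(-1)^mS_n}{n'\mu}\ge\delta\Big(\frac r{1-r}\Big)^m\{c\bar g-o_\PP(1)\}-1-o_\PP(1).
\]
By the choice of $r$ and $\gamma$, the factor $\delta\{r/(1-r)\}^m$ is at least $e^{cm}$ for large $n$. The right side therefore exceeds $m$ with probability tending to one.
\end{proof}

\subsection{Properties of the compound causal tail coefficient}
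\begin{proof}[Proof of Theorem~\ref{thm:delay}]
(i) Take $L=\infty$ in the definition of $U_t$, so that $U_t=e^{-X_{t-1}}$. Restrict $z$ to the shift-invariant set of probability one on which $\sum_{j\ge0}\varphi^jz_{-j}<\infty$. By Lemma~\ref{lem:M}(b), the infinite product defining $\LL_z$ on any monomial in the $U_t$ converges and is bounded by one. Identity \eqref{eq:unbiased} remains valid by dominated convergence. Moreover, $|\LL_z\prod_{t\in A}D_t|\le\beta^{|A|}$, where now $\beta=2C_0\delta$. Take $c=1/(16eC_0)$, so that $4ep\beta\le1/2$.

For a finite non-empty set $A$, define the formal cumulant
\[
\cum(A)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{A'\in\mathcal P}\LL_z\prod_{t\in A'}D_t ,
\]
where $\mathcal P$ runs over the partitions of $A$. A set of size $k$ has at most $k^k$ ordered partitions, so $|\cum(A)|\le(k\beta)^k$ when $|A|=k$.

For finite $S$, let $R'(S)=\sum_{\mathcal A}\prod_{A\in\mathcal A}\cum(A)$. Here $\mathcal A$ runs over all families, including the empty one, of disjoint non-empty subsets of $S$ with diameter less than $p$. For $t\in S$,
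\[
R'(S)=R'(S\setminus\{t\})+\sum_{t\in A\subseteq S,\ \mathrm{diam}(A)<p}\cum(A)R'(S\setminus A).
\]
We claim that $R'(S)\ge R'(S\setminus\{t\})/2>0$. Suppose this holds for smaller sets. Then $0<R'(S\setminus A)\le2^{|A|-1}R'(S\setminus\{t\})$. At most $(2p)^{k-1}/(k-1)!$ sets of size $k$ occur in the sum, and $k^k\le e^kk!$. Hence
\[
\Big|\frac{R'(S)}{R'(S\setminus\{t\})}-1\Big|\le\sum_{k\ge1}k(e\beta)^k(4p)^{k-1}=\frac{e\beta}{(1-4ep\beta)^2}\le\frac12 ,
\]
which proves the claim.

For $t\in A$, the cumulant $\cum(A)$ is linear in $D_t$, so it integrates to zero against $f(y_t-\delta)$. The functions $R'(S)\prod_{t\in S}f(y_t-\delta)$ are thus consistent probability densities. As in Section~\ref{s:constr}, they define a stationary law in $\HH$. For $S=\{1,\dots,p\}$ the restriction on diameters is void, and the moment--cumulant formula gives $R'(S)=\LL_z\prod_{t\in S}(1+D_t)$. By \eqref{eq:unbiased}, the conditional density of $(Y_1,\dots,Y_p)$ given $\xi$ is the same as under $P_\delta$.

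(ii) Fix $p$ and let $x\to\infty$ in Lemma~\ref{lem:calm}. Under $P_\delta$,
\[
\limsup_{x\to\infty}\frac{\E[H_0\1\{\xi_0>x\}]}{\pi(x)\,\E H_0}\le e^{-c_2\delta p}.
\]
This ratio is determined by the law of $(X,Y_1,\dots,Y_p)$. For an imitating law in $\HH$, its lower limit would be at least $\rho$, by \eqref{eq:cornfield}. This is impossible when $c_2\delta p>\log(1/\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
The hazard rate $f/(1-F_W)$ of the Student distribution is bounded by some $C_1$. Set $\delta_0=\log(1/\rho)/C_1$ and $\Gamma^0=\E h(F_W(W_1),\dots,F_W(W_p))$.

Under $P_\delta$, the event $X_0>v$ forces $X_{j-1}>\varphi^{j-1}v$. The coefficient is therefore
\[
\Gamma=\E h\big(F_Y(\delta+W_1),\dots,F_Y(\delta+W_p)\big).
\]
Put $\omega=e^{-C_1\delta}>\rho$. Since $W_t\le Y_t\le\delta+W_t$,
\[
F_W(y)\le F_Y(\delta+y)\le F_W(\delta+y)\le\omega F_W(y)+1-\omega .
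\]
Monotonicity and convexity of $h$ give $\Gamma^0\le\Gamma\le\omega\Gamma^0+1-\omega$. If $\Gamma^0=1$, the null model $Y=W$ suffices. Otherwise, $\Gamma\in[\Gamma^0,\rho\Gamma^0+1-\rho)$.

Write $X_t=\tilde\varepsilon_t+\tilde Z_t$, where $\tilde Z_t=\sum_{j\ge0}\varphi^jZ_{t-j}$. For $\beta\ge0$ and $u>0$, consider the stationary null model
\[
Y_t=\beta\big(1-e^{-\tilde Z_{t-1}/u}\big)+W_t .
\]
The event $\{X_0>v\}$ contains the independent events $\{\tilde\varepsilon_0>v\}$ and $\{\tilde Z_0>v\}$. By the facts in Section~\ref{sec:prelim}, they account for shares $\rho$ and $1-\rho$ of its probability as $v\to\infty$. The first event is independent of $Y$. On the second, $Y_j-W_j\to\beta$ for $1\le j\le p$. The coefficient of this model is therefore
\[
\rho\,\E h\big(F_Y(Y_1),\dots,F_Y(Y_p)\big)+(1-\rho)\,\E h\big(F_Y(\beta+W_1),\dots,F_Y(\beta+W_p)\big).
\]
It is continuous in $\beta$ and equals $\Gamma^0$ at $\beta=0$. It tends to $\rho\Gamma^0+1-\rho$ when first $u\to\infty$ and then $\beta\to\infty$. By the intermediate value theorem, it takes the value $\Gamma$.
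\end{proof}

\end{document}
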